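# A Short Proof of the LP Integrality Gap for Random Spherical Harmonics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Degree-$q$ sum-of-squares (SoS) approximates the largest absolute value of a degree-$d$ form on the unit sphere within a factor $O_d((n/q)^{d/2-1})$ [BGGLT17]. Ghosh [Gho26] showed that moment linear programs can do worse. For every prescribed family of $n^{O(q)}$ valid inequalities of degree at most $q$, a random spherical harmonic has, with high probability, integrality gap $\Omega\bigl((n/q)^{d/2-1/2}/\sqrt{q\log n}\bigr)$.

We give a short proof of this theorem. Our feasible point for an input $P$ is the Gaussian expectation plus a multiple of the differential operator $P(\partial)^{q/d}$. Its analysis needs no harmonic projections, Gegenbauer polynomials, representation theory or complex variables. The bound obtained is
$$\Omega\!\left(\frac{1}{\sqrt{\log n}}\left(\frac nq\right)^{d/2-1/2}\right),$$
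which is larger by a factor $\sqrt q$, and it holds for odd $d$ as well.

## 1 Introduction

For a real form (homogeneous polynomial) $P$ of degree $d$ in $n$ variables, put
$$\|P\|_\infty=\max_{x\in\mathbb S^{n-1}}|P(x)|.$$
Computing this number is NP-hard already for cubic forms [HL13], so one bounds it from above by convex relaxations. This paper concerns how much a linear programming relaxation overestimates it when $P$ is random.

### 1.1 Relaxations on the sphere: earlier work

**Semidefinite relaxations.** Bhattiprolu, Ghosh, Guruswami, Lee and Tulsiani [BGGLT17, Theorem 1.1] apply degree-$q$ SoS to $P^{q/d}$ and raise the optimum to the power $d/q$. For $2d\mid q$ and $2d\le q\le n$, the resulting value satisfies
$$\operatorname{PowSoS}_q(P)\le C_d\,(n/q)^{d/2-1}\|P\|_\infty. \tag{1}$$
Bhattiprolu, Guruswami and Lee [BGL17] proved SoS lower bounds for random tensors. Their solution adds a multiple of the input tensor to a fixed moment matrix and then normalizes. Our witness has the same shape.

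**Linear relaxations.** Ergür [Erg16] used Gaussian tail estimates and a union bound to show that good polyhedral approximations of the cone of nonnegative forms have exponentially many facets. Fawzi [Faw18] used hypercontractivity to limit polyhedral approximations of the positive semidefinite cone.

The closest work is [Gho26], whose main theorem we reprove. We keep its overall plan: perturb a true measure towards the objective, estimate a second moment by pairings, apply hypercontractivity in both the solution and the data variables, and take a union bound. We change the witness, and this removes the machinery behind the two central estimates.

**Norms of forms.** We use an identity of Newman and Shapiro [NS66] for the Fischer norm of a product. Reznick [Rez93] used the same identity to derive Bombieri's inequality. We also use Barvinok's method of bounding a maximum by a high moment [Bar02]. Both arguments are included below.

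### 1.2 The random model and the main theorem

Let $2d\mid q$, so that $r=q/d$ is even. Let $\mathcal G\subseteq\mathbb R[x]_{\le q}$ be a finite family of polynomials that are nonnegative on the sphere. We call them *tests*. The region $\mathcal F_{q,\mathcal G}$ consists of the linear functionals $\mathcal L$ on $\mathbb R[x]_{\le q}$ with
$$\mathcal L(1)=1,\qquad \mathcal L\bigl((|x|^2-1)f\bigr)=0\quad(\deg f\le q-2),\qquad \mathcal L(g)\ge0\quad(g\in\mathcal G).$$
The value of the relaxation is
$$\operatorname{PowLP}_{q,\mathcal G}(P)=\Bigl(\sup_{\mathcal L\in\mathcal F_{q,\mathcal G}}\mathcal L(P^r)\Bigr)^{1/r}.$$

Write $\sigma$ for the uniform probability measure on $\mathbb S^{n-1}$. Take an $L^2(\sigma)$-orthonormal basis $Y_1,\dots,Y_h$ of the harmonic forms of degree $d$. The random input is
$$P_a=\sum_{i=1}^h a_iY_i,\qquad a\text{ uniform on }\mathbb S^{h-1}.$$

**Theorem 1.1 (Main theorem).** *Let $d\ge2$ be an integer and let $C,B>0$. Suppose that $2d\mid q$ and $2d\le q\le n$. Let $\mathcal G$ be a family of at most $n^{Cq}$ tests that does not depend on $a$. With probability at least $1-n^{-B}-e^{-n}$,*
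$$\frac{\operatorname{PowLP}_{q,\mathcal G}(P_a)}{\|P_a\|_\infty}\ \ge\ \frac{c_{d,C,B}}{\sqrt{\log n}}\left(\frac nq\right)^{d/2-1/2},\qquad c_{d,C,B}=\frac{1}{18\,d\,12^d\sqrt{C+B+2}}.$$

Theorem 1.1 of [Gho26] is this statement for even $d$, with $\sqrt{q\log n}$ in place of $\sqrt{\log n}$. It therefore follows over its whole parameter range and with the same probability.

### 1.3 Comparison with the earlier bounds

Section 3.6 of [Gho26] asks whether the loss $1/\sqrt{q\log n}$ is intrinsic. Theorem 1.1 shows that the factor $1/\sqrt q$ is not. The gain comes from using a moment whose order is smaller by a factor $r$ in the union bound. The same choice would also sharpen the original argument.

Combining Theorem 1.1 with (1) gives
$$\frac{\operatorname{PowLP}_{q,\mathcal G}(P_a)}{\operatorname{PowSoS}_q(P_a)}\ \ge\ c'_{d,C,B}\sqrt{\frac{n}{q\log n}}.$$
So the LP–SDP separation extends from $q=o(\sqrt{n/\log n})$ to $q=o(n/\log n)$.

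### 1.4 Proof overview

The witness in [Gho26] is the signed density $1+\alpha\,\Pi_q(P^r)$ on the sphere, where $\Pi_q$ projects onto the harmonics of degree $q$. Most of the work there is caused by this projection. Its covariance is computed from Gegenbauer expansions. To show that it retains enough of $P^r$, one restricts $P$ to a complex isotropic subspace, selects that subspace by averaging over an irreducible representation, and applies complex polarization.

We do not project. On forms of degree $q$ we use
$$\Lambda(f)=\gamma(f)+\alpha\,P(\partial)^rf,$$
where $\gamma$ is the standard Gaussian expectation. The normalizing form $|x|^q$ is treated as one more test. Two estimates are then needed.

- On a fixed test, every Wick pairing in the second moment of the perturbation obeys the same bound, by Bessel's inequality (Lemma 3.2).
- On the objective, the perturbation is the squared Fischer norm of $P^r$. The Leibniz rule and Cauchy–Schwarz bound it from below (Lemma 3.3).

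The only nonelementary tool is Gaussian hypercontractivity, which [Gho26] also quotes. No result of that paper is assumed.

**Organization.** Section 2 fixes the normalization and collects standard facts. Section 3 constructs the witness and proves the theorem.

## 2 Preliminaries on forms and Gaussian moments

Throughout, $d\ge2$, $q=dr$ with $r$ even, and $2d\le q\le n$. We write $\gamma(f)$ for the mean of $f$ under the standard Gaussian measure on $\mathbb R^n$. For a random variable $Z$ and finite $s$, we write $\|Z\|_s=(\mathbb E|Z|^s)^{1/s}$. Logarithms are natural. The AM–GM inequality gives $(2k-1)!!\le k^k$.

### 2.1 The Fischer inner product

For real polynomials put
$$[f,g]=\bigl(f(\partial)g\bigr)(0),\qquad \|f\|_\partial^2=[f,f].$$
Distinct monomials are orthogonal and $[x^\beta,x^\beta]=\beta!$, so this is an inner product. By definition, multiplication is adjoint to differentiation:
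$$[pf,g]=[f,p(\partial)g]. \tag{2}$$

A form $g$ of degree $m$ equals $\langle T_g,x^{\otimes m}\rangle$, where $T_g$ is the tensor with entries $\partial_{i_1}\cdots\partial_{i_m}g/m!$. For every order-$m$ tensor $S$, symmetric or not, the definition gives
$$\bigl[\langle S,x^{\otimes m}\rangle,\,g\bigr]=m!\,\langle S,T_g\rangle. \tag{3}$$
In particular, $\|g\|_\partial^2=m!\,|T_g|^2$.

Let $\Delta$ be the Laplacian. The Hermite polynomials $e^{-\Delta/2}x^\beta$ are orthogonal under $\gamma$, and their squared norms are also $\beta!$. This yields the classical Segal–Bargmann isometry
$$\gamma(fg)=[e^{\Delta/2}f,\,e^{\Delta/2}g]. \tag{4}$$
If $g$ is a form, the summands $\Delta^tg/(2^tt!)$ of $e^{\Delta/2}g$ have different degrees and so are orthogonal. Hence
$$\|\Delta^tg\|_\partial^2\le(2^tt!)^2\,\gamma(g^2)\qquad(t\ge0). \tag{5}$$

### 2.2 Rescaling the random harmonic

Let $\phi_1,\dots,\phi_N$ be an $L^2(\sigma)$-orthonormal basis of a rotation-invariant space of forms of one degree. The sum $\sum_i\phi_i^2$ does not depend on the basis, so it is rotation invariant. Integrating it shows that
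$$\sum_{i=1}^N\phi_i(x)^2=N\qquad(x\in\mathbb S^{n-1}). \tag{6}$$

Since $\Delta Y_i=0$, identity (4) and polar coordinates give $[Y_i,Y_j]=\gamma(Y_iY_j)=\gamma(|x|^{2d})\,\delta_{ij}$. By (3), there is therefore a $\lambda>0$ for which the forms $U_i=\lambda Y_i$ have orthonormal tensors $T_i=T_{U_i}$. Moreover,
$$\sum_{i=1}^hU_i(x)^2=\kappa\,|x|^{2d}\qquad\text{for a constant }0<\kappa\le1. \tag{7}$$
The identity follows from (6). The bound on $\kappa$ is Bessel's inequality, because $U_i(x)=\langle T_i,x^{\otimes d}\rangle$.

For $v\in\mathbb R^h$ put $Q_v=\sum_iv_iU_i$, and set
$$b=\sqrt h\,a,\qquad Q=Q_b.$$
The form $Q$ is a positive multiple of $P_a$. The ratio in Theorem 1.1 is unchanged by scaling, so we work with $Q$. Multilinear monomials are harmonic, so $h\ge\binom nd$. Since $n\ge2d$,
$$\|Q\|_\partial^2=d!\,h\ge(n/2)^d. \tag{8}$$

Let $w$ be a standard Gaussian vector in $\mathbb R^h$. If $Z$ is a form of degree $k\ge1$ on $\mathbb R^h$ and $s\ge2$, then
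$$\|Z(b)\|_s\le\|Z(w)\|_s. \tag{9}$$
Indeed, $w$ has the law of $\rho b$, where $\rho\ge0$ is independent of $b$ and $\mathbb E\rho^2=1$. Jensen's inequality gives $\mathbb E\rho^{ks}\ge1$.

### 2.3 Wick's formula and hypercontractivity

Wick's formula [Jan97, Chapter 1] says that $\mathbb E[w_{i_1}\cdots w_{i_{2r}}]$ is the number of pairings of the $2r$ positions in which paired positions carry equal indices.

Gaussian hypercontractivity ([Jan97, Chapter 5]; [OD14, Theorem 9.21 and Section 11.1]) says that a polynomial $F$ of degree at most $k$ in independent standard Gaussians satisfies
$$\|F\|_s\le(s-1)^{k/2}\|F\|_2\qquad(s\ge2). \tag{10}$$
Together with Hölder's inequality $\|F\|_2\le\|F\|_1^{1/3}\|F\|_4^{2/3}$, the case $s=4$ gives $\|F\|_2\le3^k\|F\|_1$. So every nonnegative form $g$ of degree $q$ satisfies
$$\gamma(g^2)^{1/2}\le3^q\,\gamma(g). \tag{11}$$

### 2.4 The true optimum

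**Lemma 2.1 (Maximum of the random harmonic).** *With probability at least $1-e^{-n}$, we have $\|Q\|_\infty^2\le e\,2^{d+1}n$.*

**Proof.** We follow the moment method of [Bar02]. The forms of degree $dn$ make up a space of dimension $\binom{dn+n-1}{n-1}\le2^{(d+1)n}$. Expand $Q^n$ in an $L^2(\sigma)$-orthonormal basis of this space. Cauchy–Schwarz and (6) give
$$\|Q\|_\infty^{2n}\le2^{(d+1)n}\int Q^{2n}\,d\sigma.$$
For a unit vector $x$, the variable $Q_w(x)$ is a centered Gaussian of variance $\kappa\le1$. By (9), $\mathbb E\,Q(x)^{2n}\le(2n-1)!!\le n^n$. Thus $\mathbb E\|Q\|_\infty^{2n}\le(2^{d+1}n)^n$, and Markov's inequality finishes the proof. ∎

## 3 Lower bounds for Sherali–Adams-type relaxations

For $f\in\mathbb R[x]_{\le q}$ with homogeneous parts $f_0,\dots,f_q$, put
$$\tilde f=\sum_{k\text{ even}}|x|^{q-k}f_k.$$
This is the form of degree $q$ that equals $(f(x)+f(-x))/2$ on the sphere. The linear map $f\mapsto\tilde f$ fixes forms of degree $q$ and sends $1$ to $|x|^q$. It sends tests to nonnegative forms, and it sends polynomials vanishing on the sphere to $0$.

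For a parameter $\alpha>0$, define $\Lambda$ on forms of degree $q$ and $\mathcal L$ on $\mathbb R[x]_{\le q}$ by
$$\Lambda(g)=\gamma(g)+\alpha\,[Q^r,g],\qquad \mathcal L(f)=\frac{\Lambda(\tilde f)}{\Lambda(|x|^q)}. \tag{12}$$
By the properties just listed, $\mathcal L\in\mathcal F_{q,\mathcal G}$ as soon as
$$\Lambda(|x|^q)>0\qquad\text{and}\qquad\Lambda(\tilde g)\ge0\quad\text{for all }g\in\mathcal G. \tag{13}$$

### 3.1 The main lemma

**Lemma 3.1 (LP value for a finite family).** *Let $\mathcal G$ be a fixed family of $M$ tests and let $0<\delta<1$. Put $u=q+\log\bigl((M+1)/\delta\bigr)$. With probability at least $1-\delta$,*
$$\operatorname{PowLP}_{q,\mathcal G}(Q)\ \ge\ \frac{r}{e^2\sqrt u}\left(\frac{n}{72\,q}\right)^{d/2}.$$

The next two lemmas show that the perturbation in (12) is small on a fixed form and large on $Q^r$. Section 3.4 combines them.

### 3.2 The perturbation on a fixed form

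**Lemma 3.2 (Second moment).** *Every form $g$ of degree $q$ satisfies*
$$\mathbb E\bigl([Q_w^r,g]^2\bigr)\le r^r\,q^q\,\gamma(g^2).$$

**Proof.** Expand
$$[Q_w^r,g]=\sum_{i_1,\dots,i_r}w_{i_1}\cdots w_{i_r}\,[U_{i_1}\cdots U_{i_r},\,g].$$
By Wick's formula, the second moment is a sum over the $(2r-1)!!\le r^r$ pairings of the positions in two copies of this expression. We show that each pairing contributes at most $q^q\gamma(g^2)$.

Suppose that $k$ pairs join the two copies. Then each copy has $j=(r-k)/2$ internal pairs. Summing over the index of an internal pair produces the factor $\sum_iU_i^2=\kappa|x|^{2d}$, by (7). By (2), this factor acts on $g$ as $\kappa\Delta^d$. Put $t=dj$ and $f=\Delta^tg$, a form of degree $m=dk=q-2t$. By (3), the pairing contributes
$$\kappa^{2j}\sum_{i_1,\dots,i_k}[U_{i_1}\cdots U_{i_k},\,f]^2=\kappa^{2j}\,(m!)^2\sum_{i_1,\dots,i_k}\langle T_{i_1}\otimes\cdots\otimes T_{i_k},\,T_f\rangle^2.$$
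The tensors $T_{i_1}\otimes\cdots\otimes T_{i_k}$ are orthonormal, and $\kappa\le1$. By Bessel's inequality and (5), the contribution is at most
$$(m!)^2\,|T_f|^2=m!\,\|\Delta^tg\|_\partial^2\le m!\,(2^tt!)^2\,\gamma(g^2)\le q^q\,\gamma(g^2).$$
The last step uses $m!\le q^m$ and $2^tt!\le q^t$. ∎

### 3.3 The perturbation on the powered objective

**Lemma 3.3 (Fischer norm of a power).** *Every form $P$ of degree $d\ge1$ and every integer $r\ge1$ satisfy*
$$\|P^r\|_\partial^2\ge r!\,\|P\|_\partial^{2r}.$$

The Fischer norm is also the complex Gaussian $L^2$ norm. In that language, the inequality is a special case of a theorem of Galatan [Gal26, Theorem 5.1], and [Gho26, Lemma 2.5] has it with an extra factor $(d!/d^d)^r$. Here is a direct proof.

**Proof.** Assume $P\ne0$ and write $P^{(\beta)}=\partial^\beta P$. For any polynomial $f$, the Leibniz rule reads
$$P(\partial)(Pf)=\sum_\beta\frac1{\beta!}\,P^{(\beta)}\cdot\bigl(P^{(\beta)}(\partial)f\bigr).$$
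Take the inner product with $f$ and use (2) on both sides. This gives the Newman–Shapiro identity, in which we keep only the terms with $|\beta|=d$ and $\beta=0$:
$$\|Pf\|_\partial^2=\sum_\beta\frac1{\beta!}\,\|P^{(\beta)}(\partial)f\|_\partial^2\ \ge\ \|P\|_\partial^2\,\|f\|_\partial^2+\|P(\partial)f\|_\partial^2.$$

Put $N_k=\|P^k\|_\partial^2$ and take $f=P^k$ with $k\ge1$. Since $N_k=[P^{k-1},P(\partial)P^k]$, Cauchy–Schwarz gives $\|P(\partial)P^k\|_\partial^2\ge N_k^2/N_{k-1}$. Therefore
$$\frac{N_{k+1}}{N_k}\ \ge\ N_1+\frac{N_k}{N_{k-1}}.$$
As $N_0=1$, induction gives $N_k/N_{k-1}\ge kN_1$. Multiply these inequalities for $k=1,\dots,r$. ∎

### 3.4 Proofs of the main lemma and the main theorem

**Proof of Lemma 3.1.** Put $s=u/r$, so that $s\ge d\ge2$. In (12), choose
$$\alpha^{-1}=e^r\,u^{r/2}\,(9q)^{q/2}.$$

*Feasibility.* Fix a nonzero nonnegative form $g$ of degree $q$. The map $v\mapsto[Q_v^r,g]$ is a form of degree $r$ on $\mathbb R^h$. Applying (9), (10), Lemma 3.2 and (11) in turn gives
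$$\bigl\|[Q^r,g]\bigr\|_s\ \le\ s^{r/2}\,r^{r/2}\,q^{q/2}\,3^q\,\gamma(g)\ =\ e^{-r}\alpha^{-1}\gamma(g).$$
By Markov's inequality,
$$\Pr\bigl(\alpha\,|[Q^r,g]|\ge\gamma(g)\bigr)\le e^{-rs}=e^{-u}\le\frac{\delta}{M+1}.$$
Apply this to $|x|^q$ and to each nonzero homogenized test. With probability at least $1-\delta$, each of these at most $M+1$ forms $g$ satisfies
$$0<\Lambda(g)<2\gamma(g).$$
On this event (13) holds, so $\mathcal L$ is feasible.

*Value.* On the same event, since $q\le n$,
$$\Lambda(|x|^q)<2\gamma(|x|^q)=2\,n(n+2)\cdots(n+q-2)\le2\,(2n)^{q/2}.$$
We have $\gamma(Q^r)\ge0$ because $r$ is even. So Lemma 3.3 and (8) give $\Lambda(Q^r)\ge\alpha\,r!\,(n/2)^q$. Hence
$$\mathcal L(Q^r)\ \ge\ \frac{\alpha\,r!\,(n/2)^q}{2\,(2n)^{q/2}}\ =\ \frac{r!}{2\,e^r\,u^{r/2}}\left(\frac n{72\,q}\right)^{q/2}.$$
Use $r!\ge2(r/e)^r$ and take $r$th roots. ∎

**Proof of Theorem 1.1.** Take $\delta=n^{-B}$. The conclusions of Lemmas 2.1 and 3.1 hold together with probability at least $1-n^{-B}-e^{-n}$. Since $r=q/d$ and $e^2\sqrt{2e}<18$, they give
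$$\frac{\operatorname{PowLP}_{q,\mathcal G}(P_a)}{\|P_a\|_\infty}=\frac{\operatorname{PowLP}_{q,\mathcal G}(Q)}{\|Q\|_\infty}\ \ge\ \frac1{18\,d\,12^d}\,\sqrt{\frac qu}\,\left(\frac nq\right)^{d/2-1/2}. \tag{14}$$
Finally, $M\le n^{Cq}$ and $n\ge4$ imply
$$u\le q+\log2+(Cq+B)\log n\le(C+B+2)\,q\log n.$$
Substituting this into (14) proves the theorem. ∎

### 3.5 Product families and polynomial lifts

The two applications in [Gho26, Section 3.5] carry over with the improved bound. First, polynomially many valid nonconstant generators have $n^{O(q)}$ products of degree at most $q$. So Theorem 1.1 covers Sherali–Adams-type product families.

Second, let $\varphi$ be a fixed polynomial map of degree at most $q$ that sends the sphere into a fixed polyhedron with $M$ inequalities. Pull these inequalities back to tests. The functional $\mathcal L$ annihilates every polynomial that vanishes on the sphere. So, on the event in the proof of Lemma 3.1, the point $(\mathcal L(\varphi_i))_i$ lies in the polyhedron. Any affine objective that represents $Q^r$ on the sphere takes the value $\mathcal L(Q^r)$ there.

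### 3.6 Future directions

We prove no matching upper bound. In (14), the size of the test family enters only through $\sqrt{q/u}$, and this is the source of the remaining factor $1/\sqrt{\log n}$. We do not know whether some family of $n^{O(q)}$ tests attains the rate of Theorem 1.1.
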